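# Search Space Pruning for Viral Marketing in Power-Law Networks: Thresholds and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—A viral marketing campaign pays for seed users and earns from the users they influence. Before selecting seeds, one can iteratively identify users who belong to every optimal seed set or to none. In experiments, this pruning nearly determines the optimum on some networks and leaves a huge search space on others. We ask which property of a network decides the outcome. For the weighted cascade model with a large uniform seed cost, on random networks with in-degree $d$ and power-law out-degrees of exponent $\tau$, we find three phases. If $d\ge4$ and $\tau$ is below an explicit constant $\tau_d\in(3,4)$, pruning determines all but a vanishing fraction of the optimal seed set and certifies a $(1-o(1))$-approximation. If $\tau\ge4$, its two bounding sets differ in size by a power of the seed cost, and the condition for the double greedy guarantee fails. In between, it stops at a constant factor. We then develop a pruning rule, valid for every submodular function, that eliminates the middle phase for all $d\ge2$.

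**Index Terms**—Viral marketing, profit maximization, submodular maximization, pruning, power-law networks, phase transitions

## 1 Introduction

In viral marketing, a company recruits seed users in an online social network and relies on them to start a cascade of adoptions [11]. The profit $\phi(S)$ of a seed set $S$ is the benefit of the cascade minus the cost of the seeds. This function is submodular, but it is neither monotone nor non-negative, so the usual multiplicative guarantees do not apply.

Tang, Tang and Yuan [17] addressed this difficulty by *iterative pruning*. Their procedure computes sets $A^*\subseteq B^*$ that enclose every optimal seed set. If $\phi(A^*)+\phi(B^*)\ge0$, the randomized double greedy algorithm [3] started from these sets is a $(1/2)$-approximation. The same sets enter their three upper bounds on the optimum.

All of these results depend on how much is pruned, and this varies widely. Under identical uniform costs, Table 4 of [17] reports $(|A^*|,|B^*|)=(715,\,856)$ on Google+ and $(2719,\,548855)$ on LiveJournal, where $\phi(A^*)+\phi(B^*)$ is negative. We are not aware of a result that predicts such outcomes from the structure of a network. We provide one for sparse power-law random networks.

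This paper makes three contributions.

- We locate two phase transitions of iterative pruning (Theorem 1). They occur at $\tau=4$ and, for $d\ge4$, at
$$\tau_d=2+\frac{2\ln d}{\ln d-d\ln(1-1/d)}.$$
For example, $\tau_4\approx3.09$, $\tau_{10}\approx3.37$ and $\tau_{100}\approx3.64$.
- We trace the transition at $\tau_d$ to a deadlock between a popular user and the users she follows, and design *swap pruning* to break it. The new algorithm determines the optimum up to a vanishing fraction for all $d\ge2$ and $\tau<4$, and its threshold is exactly $4$ (Theorem 2).
- We estimate marginal gains simultaneously for exponentially many seed sets. This lets us follow pruning to termination, although the sets it visits depend on the whole network.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 presents the algorithms and theorems. Sections 5 and 6 contain the analysis, and Section 7 concludes.

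## 2 Related Work

*Profit Maximization.* Beyond the guarantees of [17], Jin et al. [9] obtained profit at least $\phi(S^*)-c(S^*)\ln(\beta(S^*)/c(S^*))$, where $\beta$ is the benefit, $c$ is the cost and $S^*$ is optimal. They showed that this form of guarantee is tight in the worst case. Our results concern random networks, where we obtain a certified ratio $1-o(1)$ and also identify the optimal seeds.

*Lattice Reduction.* The two rules of iterative pruning also appear in the work of Goldengorin [5] and Mei, Zhao and Lu [15]. The closest probabilistic analysis is that of Mei, Zhang and Lu [14]. They add random modular noise to the objective, bound the effect of the first round, and note that the effect of all rounds remains undetermined. We leave the objective unchanged and analyze the final sets. Our swap rule is an exchange argument in the spirit of Goldstein's dead-end elimination [6] and the dominance rule for vertex cover.

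*Reduction Rules on Random Graphs.* Karp and Sipser [10] found the threshold at average degree $e$ for leaf removal. Bläsius et al. [1] explained the success of the dominance rule on hyperbolic random graphs. Those rules inspect the immediate neighborhood of a node, whereas a marginal gain here depends on long cascades. We use the reverse reachable sets of Borgs et al. [2], and branching process approximations of the kind developed for PageRank [4].

## 3 Problem Formulation

### 3.1 Preliminaries

Fix an integer $d\ge2$ and a non-negative integer random variable $D$ with
$$\mathbb E[D]=d,\qquad \Pr[D=0]>0,\qquad \Pr[D>y]\sim C_D\,y^{-(\tau-1)},$$
where $\tau>2$ and $C_D>0$. Each of the $n$ nodes $v\in V$ has $d$ in-stubs and $D_v$ out-stubs. The $D_v$ sum to $dn$, and their empirical law converges to that of $D$. The network $G$ is a uniformly random matching of out-stubs to in-stubs. For an edge $\langle u,v\rangle$, we call $v$ a *neighbor* of $u$ and $u$ an *inverse neighbor* of $v$.

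We use the uniform cost and benefit setting of [17], with weighted cascade probabilities. Each edge is independently *live* with probability $1/d$. The benefit $\beta(S)$ is the expected number of nodes reachable from $S$ along live edges, and
$$\phi(S)=\beta(S)-\lambda|S|,\qquad \mathrm{OPT}=\max_S\phi(S).$$

The *reverse reachable set* $R$ consists of the nodes with a live path to a uniformly random root. Write $\phi_S(v)=\phi(S\cup\{v\})-\phi(S\setminus\{v\})$. Then $\phi_S(v)=M_S(v)-\lambda$, where, for the given $G$,
$$M_S(v)=n\Pr[v\in R,\ R\cap S\subseteq\{v\}].\tag{1}$$
This quantity is non-increasing in $S$.

We let $n\to\infty$ first and then $\lambda\to\infty$. Asymptotic notation refers to this iterated limit, and statements about $G$ hold with probability tending to one in it. Table 1 defines the scales of the problem.

**TABLE 1. Notation**

| Notation | Definition |
|---|---|
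| $\alpha,\ \gamma$ | $\tau-1,\ \tau-2$ |
| $h$ | $(1-1/d)^d$, the probability that a node has no live in-edge |
| $\theta$ | $(2(d-1)C_D\alpha\lambda^2/\gamma)^{1/\tau}$, the critical degree |
| $m$ | $n\Pr[D>\theta]$ |
| $\ell$ | $\lambda/\theta$ |
| $x_v$ | $D_v/\theta$ |
| $\nu(S)$ | $2(d-1)\ell^2n^{-1}\sum_{v\in S}D_v$ |

The definitions give $\ell^2=\Theta(\theta^\gamma)$, $\lambda m=\Theta(n/\ell)$ and $\sum_{v\in S}x_v=\Theta(m\nu(S))$. Whenever $y$ depends only on $\lambda$ and $y\theta\to\infty$, they also give
$$\nu(\{v:x_v>y\})\sim y^{-\gamma},\qquad |\{v:x_v>y\}|\sim my^{-\alpha}.\tag{2}$$

### 3.2 The Pruning Problem

Consider a pair $A\subseteq B$ that encloses an optimal seed set. We say that it *collapses* if both sets differ from $\{v:D_v>\theta\}$ in $o(m)$ nodes and
$$\Gamma:=\sum_{z\in B\setminus A}M_A(z)=o(\phi(A)).$$
We say that it *diverges* if, for some constant $c>0$,
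$$|A|\le m\lambda^{-c},\qquad |B|\ge m\lambda^{c},\qquad \phi(A)+\phi(B)<0.$$

**Proposition 1.** *If $(A,B)$ collapses, every $X$ with $A\subseteq X\subseteq B$ has profit $(1-o(1))\mathrm{OPT}$. Moreover, the three upper bounds of [17] computed from $(A,B)$ equal $(1+o(1))\mathrm{OPT}$.*

**Proof.** The pairs we consider satisfy $M_A(z)\ge\lambda-1$ on $B$; see (3) below. Hence $|\phi_S(z)|\le2M_A(z)$ for $S\supseteq A$ and $z\in B\setminus A$, and so $|\phi(X)-\phi(A)|\le2\Gamma$. One bound of [17] is $3\phi(X)-\phi(A)-\phi(B)$. The other two add to $\phi(X)$ a signed sum of such marginal gains, at most one for each $z$. All three are therefore $\phi(A)+O(\Gamma)$. □

## 4 Pruning Algorithms

### 4.1 Iterative Pruning

The procedure of [17] starts from $A_0=\emptyset$ and $B_0=V$. It repeats
$$A_{t+1}=\{v:\phi_{B_t}(v)>0\},\qquad B_{t+1}=\{v:\phi_{A_t}(v)\ge0\}$$
until it reaches a fixed pair $(A^*,B^*)$.

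**Theorem 1.** *Iterative pruning has three phases.*

1. *If $d\ge4$ and $\tau<\tau_d$, then $(A^*,B^*)$ collapses.*
2. *If $\tau<4$, and either $d\le3$ or $\tau>\tau_d$, then $|A^*|=\Theta(m)$ and $|B^*\setminus A^*|=\Theta(m)$.*
3. *If $\tau\ge4$, then $(A^*,B^*)$ diverges.*

The following informal picture explains the thresholds. Reverse reachable sets are critical branching processes, so $\beta(S)$ grows like $\sqrt{\nu(S)}$ and $M_S(v)\approx\lambda x_v/\sqrt{\nu(S)}$. By (2), one round maps a cutoff $y$ on $x_v$ to $y^{-\gamma/2}$. This map contracts on a logarithmic scale exactly when $\tau<4$.

The second obstacle is local. While a popular node $v$ is outside $A_t$, each of its inverse neighbors inherits a $1/d$ share of its influence and may stay in $B_t$. Their presence in $B_t$ multiplies the guaranteed gain of $v$ by $h$, which may keep $v$ outside $A_{t+1}$. Above $\tau_d$, these deadlocks are numerous enough to sustain themselves.

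### 4.2 Swap Pruning

To break a deadlock, we discard a node whenever replacing it by another node is certain to help.

**Algorithm 1.** SwapPrune($G,\phi$)

1. Set $A_0\leftarrow\emptyset$ and $B_0\leftarrow V$. Repeat lines 2–4 for $t=0,1,\dots$ until neither set changes.
2. Set $A_{t+1}\leftarrow\{v:\phi_{B_t}(v)>0\}$.
3. Set $B_{t+1}\leftarrow\{z\in B_t:\phi_{A_t}(z)\ge0\}$.
4. Delete from $B_{t+1}$ every $z$ for which some $v\ne z$ satisfies $\phi_{A_t\cup\{v\}}(z)<\min\{0,\phi_{B_t}(v)\}$.
5. Return the final pair $(A^\dagger,B^\dagger)$.

**Proposition 2.** *For every submodular $\phi$ and every maximizer $S^*$,*
$$A^*\subseteq A^\dagger\subseteq S^*\subseteq B^\dagger\subseteq B^*.$$

**Proof.** Suppose $A_t\subseteq S^*\subseteq B_t$. Lines 2 and 3 preserve this, since $\phi_{B_t}\le\phi_{S^*}\le\phi_{A_t}$. Suppose line 4 deletes some $z\in S^*$ by means of $v$. If $v\in S^*$, removing $z$ increases the profit. Otherwise, adding $v$ and then removing $z$ increases it by at least $\phi_{B_t}(v)-\phi_{A_t\cup\{v\}}(z)>0$. Both cases contradict optimality. The outer inclusions follow by induction, because $\phi_S$ is non-increasing in $S$. □

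**Theorem 2.** *For every $d\ge2$, the pair $(A^\dagger,B^\dagger)$ collapses if $\tau<4$ and diverges if $\tau>4$.*

### 4.3 Estimation and Time Complexity

In Algorithm 1, $A_t$ grows and $B_t$ shrinks, so $O(n^3)$ marginal gains suffice. Call a pair $A\subseteq B$ *stable* if
$$M_B(v)>\lambda+1\ \Rightarrow\ v\in A\ \Rightarrow\ M_B(v)>\lambda,\qquad v\in B\ \Rightarrow\ M_A(v)\ge\lambda-1.\tag{3}$$
Both algorithms return stable pairs, and the definitions of Section 3.2 are applied only to such pairs.

The slack in (3) allows marginal gains to be estimated within $1/2$, with a rule applied only when the estimates certify it. Our proofs of collapse use only (3) and applications of line 4 with unbounded margin. Each estimate takes $O(n^2\log n)$ samples of $R$, so collapse is achieved in randomized polynomial time.

## 5 Analysis of Marginal Gains

### 5.1 Branching Process Estimates

Measure distances without regard to edge direction. By the standard local limit of the configuration model [8], $G$ converges locally in probability to the following directed tree $\mathcal T$. All in-degrees are $d$, and the out-degrees are independent. A node reached from the root along one of its own out-edges has out-degree $\hat D$, where $\Pr[\hat D=k]=k\Pr[D=k]/d$. Every other node has out-degree $D$. Note that $\mathbb E[\hat D^p]<\infty$ for $p<\gamma$.

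For fixed $\lambda$, averages of bounded local functions can therefore be computed on $\mathcal T$. Nodes whose neighborhoods of the radii used below are not trees form a vanishing fraction as $n\to\infty$. We add them to exceptional sets without further comment, and we suppress the rounding of parameters. A quantity is *negligible* if it is $O(\lambda^{-j})$ for every $j$. A node set is negligible if its density is.

Let $Y_k(v)$ be $d^{-k}$ times the number of directed walks of length $k$ from $v$, and let $Z_k=\sum_{j\le k}Y_j$. A union bound gives
$$n\Pr[v\text{ lies in }R\text{ at depth at most }k]\le Z_k(v).\tag{4}$$
We have $\sum_vY_k(v)=n$ in $G$ and $\mathbb E[Y_k]=1$ on $\mathcal T$. Thus $Y_k$ is uniformly integrable, and averages of local functions bounded by a multiple of $Z_k$ also converge.

**Lemma 1.** *Fix $1<p<\alpha$.*

*(a) On $\mathcal T$, $\|Y_k\|_p=O(1)$, and $\|Y_k-Y_j\|_p=O(d^{-j\min\{1/2,\,1-1/p\}})$ for $k\ge j$.*

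*(b) If $k\ge1$ and $t>0$ depend only on $\lambda$, then all $X\subseteq V$ satisfy*
$$\sum_{v\in X}Z_k(v)\le k\big(t|X|+O(nt^{1-p})\big).$$

*(c) If the nodes of $\mathcal T$ with out-degree at least $\Delta\ge1$ lose their out-edges, then $\mathbb E[e^{Y_k/(2\Delta)}]\le5$.*

**Proof.** (a) A sum of $j$ i.i.d. centered variables in $L^p$ has $p$th absolute moment $O(j^{\max\{1,p/2\}})$ [16]. Apply this to the $d^kY_k$ nodes of generation $k$. Then $\|Y_{k+1}-Y_k\|_p$ is $O(d^{-k(1-1/p)})$ for $p\le2$ and $O(d^{-k/2}\|Y_k\|_{p/2}^{1/2})$ for $p>2$. Sum over $k$ and induct on $\lceil\log_2p\rceil$.

(b) Split at $Z_k=kt$, and use $\mathbb E[Z_k;Z_k>kt]=O(kt^{1-p})$.

(c) Put $f_k(t)=\ln\mathbb E[e^{tY_k}]$. We show that $f_k(t)\le t+4\Delta t^2$ for $0\le t\le1/(2\Delta)$, which is clear for $k=0$. Inductively, $u=f_k(t/d)\le2t/d$. Since $e^y\le1+y+y^2$ on $[0,1]$,
$$f_{k+1}(t)\le du+d\Delta u^2\le t+8\Delta t^2/d\le t+4\Delta t^2.\qquad\square$$

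On $\mathcal T$, the set $R$ is a critical Galton–Watson tree with $\mathrm{Bin}(d,1/d)$ offspring. Hence $\Pr[|R|>k]=\Theta(k^{-1/2})$ and $\Pr[\mathrm{height}(R)>k]=O(1/k)$ [7]. Given its shape, the branches attached to its nodes by their remaining out-edges are independent.

A *spine tree* of length $j$ is a live path of length $j$ whose other in-edges are independently live with probability $1/d$ and start independent copies of $R$. By the many-to-one formula [12], counting the nodes of $R$ at depth $j$ amounts to replacing $R$ by this tree. At least $j$ of its side edges each produce more than $k$ nodes with probability $\Omega(k^{-1/2})$. Therefore
$$\Pr[|R|\le k,\ \mathrm{height}(R)\ge j]\le e^{-\Omega(j/\sqrt k)}.\tag{5}$$

### 5.2 Hubs and Cones

Fix a sufficiently small constant $\delta>0$ and a much smaller $\epsilon>0$. Set
$$L=\lambda^\epsilon,\qquad N=\ell^2L,\qquad K=\ell L,\qquad J=\delta\log_d\lambda.$$
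We write $X\lesssim Y$ if $X\le L^{O(1)}Y$, with an exponent independent of $\epsilon$. The symbol $\zeta$ denotes a quantity that is $\lesssim\lambda^{-\eta}$ for some $\eta>0$ independent of $\epsilon$. It may change between occurrences, and it absorbs factors $L^{O(1)}$ and fixed positive powers. Only finitely many such quantities occur, and we choose $\epsilon$ last so that all of them tend to zero.

The *hubs* are the nodes of $H=\{v:x_v\ge L^{-2}\}$. We have $|H|\lesssim m$ and $s_0:=\Pr[\hat D\ge\theta/L^2]\lesssim\ell^{-2}$. The *cone* $C(v)$ of a hub consists of the nodes with a directed path of length at most $J$ to $v$. Let $U$ be the union of the cones, and let $\hat S=\{v\in H:C(v)\cap S\ne\emptyset\}$.

Split $M_S=M_S^{\le}+M_S^{>}$ according to whether $|R|\le N$ in (1). By (4) and (5),
$$M_S^{\le}(z)\le Z_K(z)+e_0(z),\quad\text{where }n^{-1}\textstyle\sum_ze_0(z)\text{ is negligible}.\tag{6}$$

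Consider a node of $\mathcal T$ with a directed path to the root. Call it *exposed* if it reaches a hub in at most $J$ steps, starting with an out-edge that is not on that path. Put $\xi=d^J\Pr[D\ge\theta/L^2]\lesssim\lambda^\delta\theta^{-\alpha}$, and fix $p$ with $\gamma/\alpha<p<\min\{1,\gamma\}$. For small $\delta$, a given node is exposed with probability at most
$$\mathbb E[\min\{1,\xi\hat D\}]\le\xi^p\,\mathbb E[\hat D^p]\le\zeta/\ell^2.\tag{7}$$

**Lemma 2.**

*(a) All but $\zeta m$ nodes $z\notin U$ satisfy $M_\emptyset^{\le}(z)\le\lambda/2$.*

*(b) If $|W|\le\zeta m$, then $\sum_{z\in W}Z_K(z)\le\zeta\lambda m$ and $\nu(W)\le\zeta$.*

*(c) All but $\zeta m$ hubs have cones disjoint from every other cone.*

**Proof.** Take $p=\alpha-\epsilon$.

(a) If $z\notin U$, its first $J$ generations contain no hub. By Lemma 1(c), all such $z$ outside a negligible set have $Y_k(z)\le\theta/(16L)$ for every $k\le J$. For these nodes,
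$$Z_K\le\lambda/8+\sum_{J<k\le K}|Y_k-Y_J|.$$
By Lemma 1(a), the sum exceeds $\lambda/4$ with probability $O((K/\lambda)^pd^{-\Omega(J)})\le\zeta\theta^{-\alpha}$. Now use (6).

(b) Apply Lemma 1(b) with $t=\theta\zeta^{-1/2}$, first for $k=K$ and then for $k=1$.

(c) An overlap requires a node of $C(v)$ to be exposed or to be another hub. Each of the $O(\lambda^\delta)$ nodes other than $v$ does so with probability $\lesssim\ell^{-2}$. The hub $v$ is exposed with probability at most $\xi\,\mathbb E[D\mid D\ge\theta/L^2]\lesssim\lambda^\delta\ell^{-2}$. □

### 5.3 An Estimate for All Sets of Hubs

A *port* is an in-stub matched to a hub, called its *owner*. The *stopped search* explores $R$ from the root without crossing ports, and is empty if the root is a hub. Let $P$ be the set of live ports that it meets. Its *size* is $|P|$ plus the number of nodes found.

On $\mathcal T$, searches of size at most $k$ contribute $O(s_0\sqrt k)$ ports in expectation. Each port starts a fresh copy of $R$, and $\mathbb E[\min\{|R|,k\}]=O(\sqrt k)$. The root is a hub with probability at most $s_0$. Markov's inequality thus gives
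$$\Pr[\text{size}\le k,\ |R|>2k]=O(s_0).\tag{8}$$

For $S\subseteq H$ and $v\in H$, define $F_S(v)$ as $n$ times the expected number of ports in $P$ owned by $v$ such that no other port in $P$ has its owner in $S$. Only searches of size at most $N$ are counted. Clearly $F_S(v)$ is non-increasing in $S$.

**Lemma 3.** *There is a non-increasing function $g$, with $g(y)\sim y^{-1/2}$ uniformly for $L^{-1/2}\le y\le\nu(H)$, such that the following hold simultaneously.*

*(a) Every $S\subseteq H$ satisfies $\sum_{v\in H}|F_S(v)-\lambda x_vg(\nu(S))|\le\zeta\lambda m$.*

*(b) Every $S\subseteq V$ with $\nu(S\cap H)\ge L^{-1/2}$ satisfies $\sum_{z\in S}M_S^{>}(z)\le\zeta\lambda m$.*

*(c) For all but $\zeta m$ hubs $v$, no single port contributes more than $\zeta\lambda$ to $F_\emptyset(v)$.*

**Proof.** Condition on all edges leaving non-hubs. This fixes the law of the stopped search, while the bijection between ports and out-stubs of hubs remains uniform.

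*Discarding rare searches.* Put $N_1=\ell^2\lambda^\delta$ and $K_1=\ell\lambda^\delta$. The *load* of a port is $n$ times the probability that it belongs to $P$ in a search of size at most $N_1$ and height at most $K_1$. By (4), this is at most the value of $Z_{K_1}$ at the node carrying the port. Call a port *heavy* if its load exceeds $\ell\theta^{1/4}$. By Lemma 1(a) with $p=1+\gamma/2$, the total load of heavy ports is
$$O\big(ns_0\,\mathbb E[Z_{K_1};Z_{K_1}>\ell\theta^{1/4}]\big)\lesssim(n/\ell)\lambda^{O(\delta)}\theta^{-\gamma/8}.$$

Among searches of size at most $N_1$, discard those with more than $\lambda^{2\delta}$ ports, with height above $K_1$, or with a heavy port. The first event is negligible by the Chernoff bound. The second has probability $O(s_0)$ by (5) and (8). For small $\delta$, it follows that
$$\mathbb E[|P|+1;\text{ discarded}]\le\zeta/\ell.\tag{9}$$
The retained searches contribute at most $\ell\theta^{1/4}\le\zeta\lambda$ to each port. Together with (9), this proves (c).

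*Concentration.* Fix $S,T\subseteq H$. Let $f$ be a function of the size of the search and of the numbers of its ports owned by each part of the partition generated by $S$ and $T$. Assume that $0\le f\le|P|+1$ and that $f=0$ above size $N_1$. Transposing two ports changes $n\mathbb E[f;\text{retained}]$ by at most $c=O(\lambda^{2\delta}\ell\theta^{1/4})$.

Maurey's inequality [13] states that such a function of a uniform bijection on $k$ points deviates from its mean by $t$ with probability at most $2e^{-\Omega(t^2/(kc^2))}$. Here $k\lesssim n/\ell^2$. With $t=n\theta^{-1/8}/\ell$, the exponent is at least $m\theta^{1/4}\lambda^{-5\delta}$, which far exceeds $|H|$. We may therefore take a union bound over all $4^{|H|}$ pairs $(S,T)$.

By (9) and local convergence, $\mathbb E[f]$ is then within $\zeta/\ell$ of its value on $\mathcal T$, uniformly in $S$ and $T$. On $\mathcal T$, each live edge examined is independently a port with probability $s_0$, and is a port owned by $S$ with probability $s(S)=\sum_{v\in S}D_v/(dn)$.

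*Proof of (a).* Write $s=s(S)$. We obtain $\sum_{v\in T}F_S(v)=ns(T)Q(s)\pm\zeta\lambda m$, where
$$Q(s)=s_0^{-1}\,\mathbb E\big[|P|(1-s/s_0)^{|P|-1};\ \text{size}\le N\big]$$
is non-increasing. Put $g(\nu(S))=Q(s)/(d\ell)$. Taking $T$ to be the hubs with positive error, and then those with negative error, gives (a).

It remains to evaluate $g$. Assume $\nu(S)\ge L^{-1/2}$, so that $Ns=\Omega(L^{1/2})$ and $s_0^2=o(s)$. Dropping the size restriction changes $Q(s)$ by at most $s^{-1}\Pr[\mathrm{Bin}(N,s)\le1]$, which is negligible. Without the restriction, $Q$ is the derivative in $s$ of the probability of meeting a port owned by $S$.

Let $q$ be the probability that a live edge leads to such a port. Then
$$q=s+(1-s_0)\big(1-(1-q/d)^d\big).$$
Put $\sigma^2=1-1/d$. Expanding this equation and its derivative gives $s\sim s_0q+\sigma^2q^2/2$ and $ds/dq\sim s_0+\sigma^2q$. Hence $Q(s)\sim dq/ds\sim(2\sigma^2s)^{-1/2}$. Since $\nu(S)=2d^2\sigma^2\ell^2s$, this says that $g(y)\sim y^{-1/2}$.

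*Proof of (b).* The sum is at most $n\Pr[|R|>N,\ |R\cap S|\le1]$. Searches of size at most $N/2$ contribute $O(s_0)$ to this probability, by (8). Those of size above $N_1$ contribute $O(N_1^{-1/2})$. For the remaining sizes, let $f$ indicate that at most one port is owned by $S\cap H$. Its mean on $\mathcal T$ is negligible. Each of the three contributions is therefore at most $\zeta/\ell$. □

### 5.4 Marginal Gains inside a Cone

Let $R_v$ be the set of nodes with a live path of length at most $J$ to $v$. For a given hub $v$ and $z\in C(v)$, put
$$\rho_S(z)=\Pr[z\in R_v,\ R_v\cap S\subseteq\{z\}].$$
When the cone is a tree, the following facts are immediate.

- We have $\rho_S(v)\ge h$, with equality if $S$ contains all inverse neighbors of $v$.
- We have $\rho_S(v)=1$ if $S\cap C(v)\subseteq\{v\}$.
- If $z$ is at distance $j\ge1$ from $v$, then $\rho_S(z)\le d^{-j}$. Equality holds if $S$ misses the cone, and $\rho_S(z)=0$ if $v\in S$.

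**Lemma 4.** *For every $W$ with $|W|\le\zeta m$, there is a function $e\ge0$ with $\sum_{z\in U}e(z)\le\zeta\lambda m$ such that, for each hub $v$ whose neighborhood of radius $4N$ is a tree and each $z\in C(v)$,*
$$M_S^{\le}(z)\le F_{S\cap H}(v)\rho_S(z)+e(z)\quad\text{for all }S\subseteq V,\tag{10}$$
$$M_S(z)\ge F_{\hat S}(v)\rho_S(z)-e(z)\quad\text{for all }S\subseteq U\cup W.\tag{11}$$
*If $v$ also satisfies Lemma 3(c), then for all $S\subseteq U\cup W$ and $w\ne v$,*
$$M_{S\cup\{w\}}(v)\ge hF_{\hat S}(v)-\zeta\lambda-e(v).\tag{12}$$

**Proof.** Call an outcome *bad* if the stopped search has size at most $N$ and one of the following occurs:

1. the root is a hub, or $|R|>2N$;
2. $R$ has height above $K$;
3. two hubs of $R$ lie on one path to the root;
4. $R$ contains an exposed node;
5. $R$ meets $W$.

We bound each event with the earlier ones excluded. The first has probability $O(s_0)$ by (8), and the second is negligible by (5). The third has probability at most $K^2s_0^2$. The fourth has probability $O(\sqrt N)\zeta/\ell^2$ by (7). The fifth has probability at most $\zeta/\ell$ by (4) and Lemma 2(b). Thus $\Pr[\text{bad}]\le\zeta/\ell$.

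Let $R'$ be the union of $R_u$ over the owners $u$ of the ports in $P$. Let $R''$ be $R'\cup(R\cap U)$ when $|R|\le N$, and $R'$ otherwise. Define $e(z)=n\Pr[\text{bad},\ z\in R'']$.

Every node of $R\cap U$ lies in $R_u$ for some $u\in R$ that is a hub or is exposed. Among at most $N$ nodes or ports, the number of such $u$ is $\lesssim1$ except with negligible probability, by the Chernoff bound. Moreover, each fixed moment of $|R_u|$ is polynomial in $J$, so these sets all have size at most $L$ except with negligible probability. On bad outcomes we always have $|R''|\le\lambda^{O(1)}$. It follows that $\sum_ze(z)\le\zeta n/\ell$, as required.

Now suppose that the search has size at most $N$ and the outcome is not bad. A path of length at most $J$ from a node of $R$ to a hub must then follow the tree $R$, and that hub owns a port in $P$. Hence $R\cap U=R'$. Also, in the tree neighborhood of $v$, the event counted by $F_S(v)$ is independent of $R_v$, because the search never examines an edge entering $C(v)$.

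Outside the bad event, the event defining $M_S^{\le}(z)$ implies those defining $F_{S\cap H}(v)$ and $\rho_S(z)$. This proves (10). Conversely, if $S\subseteq U\cup W$, the events defining $F_{\hat S}(v)$ and $\rho_S(z)$ together imply the event in (1). This proves (11).

For (12), require that $v$ have no live in-edge, and omit the port, if any, whose branch contains $w$. Then $R$ also misses $w$. □

## 6 Analysis of the Thresholds

### 6.1 Reaching the Right Scale

The preceding estimates apply near degree $\theta$. We first show that pruning reaches this range when $\tau<4$.

**Lemma 5.** *If $\tau<4$ and $(A,B)$ is stable, then $n^{-1}\sum_zM_A^{>}(z)$ is negligible and $\nu(A\cap H)\ge L^{-1/2}$.*

**Proof.** Let $\Lambda(k)=\mathbb E[|R|;\ |R|>k,\ |R\cap A|\le1]$ for the given $G$. Sets $R$ of size above $k$ contribute at most $n\Lambda(k)$ to $\sum_zM_A(z)$. Call $y>0$ *admissible* if $\Lambda(\lambda^{2y})$ is negligible.

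*Step 1: every $y>\gamma/2$ is admissible.* A *leaf*, meaning a node of out-degree zero, has marginal benefit at most $1$ and lies outside $B$. Each leaf neighbor of $v$ therefore contributes at least $h^2/d$ to $M_B(v)$. So $A$ contains the set $H_0$ of nodes with at least $2d\lambda/h^2$ distinct leaf neighbors.

Reveal the edges entering leaves, which determine $H_0$. Since $0<\Pr[D=0]<1$, the nodes of $H_0$ still have $\Omega(n\lambda^{-\gamma})$ unmatched out-stubs. Reveal the remaining matching as $R$ is explored. We have $\max_vD_v/n\to0$ as $n\to\infty$. Hence, until two nodes of $H_0$ have been found, each fresh live edge finds a new one with probability $\Omega(\lambda^{-\gamma})$. Averaging over the remaining matching gives
$$\Pr[|R|>k,\ |R\cap H_0|\le1]\le\Pr[\mathrm{Bin}(k-d,\Omega(\lambda^{-\gamma}))\le1].$$
Summation and Markov's inequality complete the step.

*Step 2: if $y<1$ is admissible and $0<\omega<(1-y)\gamma/2$, then $A$ contains all nodes of degree at least $\lambda^{1-\omega}$, apart from a negligible set.*

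Choose $y'>y$ and $\omega'>\omega$ with $\omega'<(1-y')\gamma/2$. Put $K'=\lambda^{y'}$ and $k=\lambda^{\omega'}$. By (3), (4) and (5), we have $B\subseteq B'\cup E$, where $B'=\{z:Z_{K'}(z)\ge\lambda/2\}$ and $E$ is negligible.

For a neighbor $u$ of the root $v$ of $\mathcal T$, consider the component of $u$ after deleting $\langle v,u\rangle$. Let $X_u$ be the expected number of its nodes whose reverse reachable set, within the component, contains $u$ at depth at most $k$, has at most $Ck^2$ nodes, and misses $B'$. Here $C$ is a large constant, and the expectation is over live edges. Membership in $B'$ is determined within the component, so the $X_u$ are i.i.d. Also, $X_u\le Z_k(u)$.

There are on average $d^j$ paths of length $j$ from $u$, each live with probability $d^{-j}$. Thus $\mathbb E[X_u]$ is the sum, over $j\le k$, of the probability that a spine tree of length $j$, less the deleted in-edge, has at most $Ck^2$ nodes and misses $B'$. The size condition fails with probability $O(C^{-1/2})$.

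To check that $B'$ is missed, let $Z^-(z)$ be $Z_{K'}(z)$ computed without the out-edge of $z$ in the spine tree. Conditioning on the degree and using Lemma 1(a) gives $\mathbb E[Z^-(z)^p]=O((K')^p)$ for $p<\gamma$. For $p$ close to $\gamma$, the probability that one of $Ck^2$ nodes has $Z^-\ge\lambda/4$ is therefore $O(k^2(K'/\lambda)^p)=o(1)$. If no node does, summing along the tree gives $Z_{K'}<(\lambda/4)\sum_{i\ge0}d^{-i}\le\lambda/2$ at every node.

Hence $\mathbb E[X_u]\ge k/2$. Since $\|X_u\|_p=O(k)$ for some $p>1$, Hölder's inequality gives $\Pr[X_u\ge k/4]=\Omega(1)$. By the Chernoff bound, the nodes with $D_v\ge\lambda^{1-\omega}$, apart from a negligible set, satisfy
$$M_{B'}(v)\ge\frac hd\sum_uX_u\ge2\lambda.$$
This lower bound uses only sets $R$ of size at most $Ck^2+1$. Excluding those that meet $E$ costs at most $(Ck^2+1)\sum_{z\in E}Z_{Ck^2}(z)$ in total over all $v$. By Lemma 1(b), this is a negligible multiple of $n$. Now (3) completes the step.

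*Step 3: in the setting of Step 2, every $y''>(1-\omega)\gamma/2$ is admissible.* A non-root node of $R$ has degree at least $\lambda^{1-\omega}$ with probability $\Theta(\lambda^{-(1-\omega)\gamma})$. Except with negligible probability, a set $R$ of size between $\lambda^{2y''}$ and $\lambda^{2y}$ contains two such nodes. By (4) and Lemma 1(b), it also avoids the exceptional set of Step 2. It thus contains two nodes of $A$.

Since $\gamma<2$, Step 1 supplies an admissible $y<1$. Steps 2 and 3 apply, with arbitrarily small loss, the map
$$y\mapsto\frac\gamma2\Big(1-\frac\gamma2(1-y)\Big).$$
This is a contraction with fixed point $\gamma/\tau$. So every $y>\gamma/\tau$ is admissible, and Step 2 applies to every degree exponent above $2/\tau$. As $\ell=\Theta(\lambda^{\gamma/\tau})$ and $\theta=\Theta(\lambda^{2/\tau})$, both assertions follow. □

### 6.2 How Far Pruning Advances

For $r\ge1$, define $\Psi(r)=r^{2-\gamma}\psi(r)$, where
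$$\psi(r)=\begin{cases}1,&r\le dh,\\ 1+h^\gamma-(r/d)^\gamma,&dh\le r\le d,\\ h^\gamma,&r\ge d.\end{cases}$$
By (2), for the values $a\le b$ used below,
$$\nu(\{v:x_v\in(b,da)\cup(b/h,\infty)\})\sim b^{-\gamma}\psi(b/a).\tag{13}$$
From here on, comparisons of $x_v$ with a cutoff are understood up to a factor $1+o(1)$ in the cutoff. This does not affect (2) or (13).

**Proposition 3.** *Let $\tau<4$ and let $(A,B)$ be stable. Then $|A|=\Theta(m)$ and $|B|=\Theta(m)$. The pair collapses if $dh>1$ and $\Psi>1$ on $(1,\infty)$. It also collapses if it is returned by Algorithm 1.*

**Proof.** Put $a=\sqrt{\nu(A\cap H)}$ and $b=\sqrt{\nu(\hat B)}$. Lemma 5 gives $L^{-1/4}\le a\le b\lesssim1$. Lemmas 2(a) and 5 show that $W=B\setminus U$ has at most $\zeta m$ nodes. Apply Lemma 4 to $W$, and Lemma 3(a) to $A\cap H$ and $\hat B$.

Call a hub *typical* if it has a tree neighborhood as in Lemma 4, its cone meets no other cone, its two errors in Lemma 3(a) are at most $\zeta\lambda$, and $e+M_A^{>}\le\zeta\lambda$ throughout its cone. By Markov's inequality and Lemma 2, the other hubs number at most $\zeta m$ and have $\nu$-value at most $\zeta$. For typical $v$ and $z\in C(v)$,
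$$\frac{M_A(z)}\lambda\le(1+o(1))\frac{x_v}a\rho_A(z)+\zeta,\qquad \frac{M_B(z)}\lambda\ge(1-o(1))\frac{x_v}b\rho_B(z)-\zeta.\tag{14}$$
By (3) and the properties of $\rho$, every typical hub satisfies the following.

- (P1) If $v\in\hat B$, then $x_v\ge a$.
- (P2) If $x_v>b/h$, then $v\in A$.
- (P3) If $v\in A$ or $x_v<da$, then $B\cap C(v)\subseteq\{v\}$.
- (P4) If $B\cap C(v)\subseteq\{v\}$ and $x_v>b$, then $v\in A$.

Put $r=b/a$. By (2) and (13), these statements imply
$$b^2\le(1+o(1))a^{-\gamma},\qquad a^2\ge(1-o(1))b^{-\gamma}\psi(r).\tag{15}$$
Since $\psi\ge h^\gamma$, we get $a=\Omega(a^{\gamma^2/4})$. As $\gamma<2$, both $a$ and $b$ are $\Theta(1)$. Combining the two inequalities also gives $\Psi(r)\le1+o(1)$.

*Sizes.* The nodes of $B$ outside typical cones contribute at most $\zeta\lambda m$ to $\sum_zM_A(z)$. For $W$, this follows from (6) and Lemmas 2(b) and 5. For the other cones, it follows from (10), Lemmas 3(a) and 5, and $\sum_{z\in C(v)}\rho_A(z)\le J+1$. By (3), there are at most $\zeta m$ such nodes.

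By (P1), $O(m)$ typical cones meet $B$. Each contains $O(1)$ nodes of $B$. Indeed, either $v\in A$ and (P3) applies, or $x_v=O(1)$ and (14) bounds the distance of these nodes from $v$. Thus $|B|=O(m)$.

The typical hubs with $x_v>3b/h$ number $\Omega(m)$ and have $M_B(v)\ge2\lambda$. So $|A|=\Omega(m)$. Submodularity and (3) give
$$\phi(A)\ge\sum_{v\in A}(M_B(v)-\lambda)=\Omega(\lambda m).$$

*Collapse.* Suppose that $dh>1$ and $\Psi>1$ on $(1,\infty)$. Since $r$ is bounded and $\Psi$ is continuous, $r\to1$. Then (15) gives $a,b\to1$. As $b/h<da$ with a constant margin, (P2) and (P3) give $B\cap C(v)\subseteq\{v\}$ for every typical $v$.

Suppose instead that the pair comes from Algorithm 1. For typical $v$ and $z\in C(v)\setminus\{v\}$, (10) gives
$$M_{A\cup\{v\}}(z)\le e(z)+M_A^{>}(z)\le\zeta\lambda,$$
whereas (14) gives $M_B(v)\ge\lambda L^{-O(1)}$. Line 4 therefore excludes $z$, and again $B\cap C(v)\subseteq\{v\}$. By (P4), the inequalities (15) now hold with $\psi$ replaced by $1$. Hence $r^{2-\gamma}\le1+o(1)$ and $a,b\to1$.

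In both cases, (P1) and (P4) decide every typical hub according to the cutoff $1$, except for the $o(m)$ hubs with $x_v=1+o(1)$. Each of these has $M_A(v)=O(\lambda)$. Thus $\Gamma=o(\lambda m)$, and the pair collapses. □

### 6.3 Where Pruning Stops

**Proposition 4.** *Let $1\le r\le L^{1/4}$ depend only on $\lambda$, and suppose that $\Psi(r)\le\kappa^2$ for a constant $0<\kappa<1$. Put $a=(\kappa/r^2)^{1/\tau}$ and $b=ra$. Apart from $\zeta m$ exceptions, the hubs with $x_v>a$ belong to $B^*$, and those with $x_v<b$ do not belong to $A^*$. Moreover, $|A^*|=O(ma^2/b)$.*

**Proof.** The choice of $a$ and $b$ gives $a\ge L^{-1/4}$ and
$$b^2=\kappa a^{-\gamma},\qquad b^{-\gamma}\psi(r)\le\kappa a^2.\tag{16}$$
We prove by induction that
$$\nu(\hat A_t)\le a^2,\qquad \nu(B_t\cap H)\ge b^2.\tag{17}$$
This holds for $t=0$, since $\nu(H)\sim L^{2\gamma}$.

Assume (17) at time $t$. Each $z\in A_t$ belongs to $B_t$ and has $M_{B_t}(z)>\lambda$. By Lemmas 2(a) and 3(b), the set $W=A_t\setminus U$ has at most $\zeta m$ nodes. Apply Lemma 4 to $W$, and Lemma 3(a) to $\hat A_t$ and $B_t\cap H$. Define typical hubs as before, now using $M_{B_t}^{>}$ on the nodes of $B_t$ in place of $M_A^{>}$. The bounds on the exceptions depend only on (17), so they do not deteriorate with $t$.

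Since $F_S$ and $M_S^{>}$ are monotone in $S$, the same typical hubs serve at all earlier times. For typical $v$, $z\in C(v)$ and $j\le t$,
$$M_{A_j}(z)/\lambda\ge(1-o(1))(x_v/a)\rho_{A_j}(z)-\zeta.$$
If also $z\in B_t$, then
$$M_{B_j}(z)/\lambda\le(1+o(1))(x_v/b)\rho_{B_j}(z)+\zeta.$$
Nodes outside $B_t$ never enter any $A_j$. We can now follow a typical cone from time $0$ to time $t+1$.

- If $x_v<b$, no node of the cone enters $A_j$.
- If $x_v>a$, the state "$v\in B_j$ and $A_j\cap C(v)\subseteq\{v\}$" persists. In this state, $\rho_{A_j}(v)=1$ and $\rho_{B_j}(z)=0$ for $z\ne v$.
- If $da<x_v<b/h$, the state "$A_j$ misses the cone, and $B_j$ contains $v$ and its inverse neighbors" persists. In this state, $\rho_{B_j}(v)=h$, and $\rho_{A_j}=1/d$ at each inverse neighbor.

By (2) and (13),
$$\nu(\hat A_{t+1})\le(1+o(1))b^{-\gamma}\psi(r),\qquad \nu(B_{t+1}\cap H)\ge(1-o(1))a^{-\gamma}.$$
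The constant margin in (16) closes the induction. At termination, the first two items give the assertions about hubs.

Finally, the events defining $\rho_{B^*}(z)$ are disjoint for distinct $z\in B^*\cap C(v)$. Summing (10) over $A^*$ and using Lemma 3 gives
$$\lambda|A^*|\le\sum_{v\in\hat A^*}F_{B^*\cap H}(v)+\zeta\lambda m=O(\lambda ma^2/b).\qquad\square$$

### 6.4 Proofs of the Theorems

**Proof of Theorem 1.** We have $dh>1$ for $d\ge4$ and $dh<1$ for $d\le3$. Also, $\Psi(d)=d^{2-\gamma}h^\gamma$ is greater than $1$ for $\tau<\tau_d$ and less than $1$ for $\tau>\tau_d$.

*Phase 1.* On $(1,dh]$, we have $\Psi(r)=r^{2-\gamma}>1$. On $[dh,d]$, the function $\Psi$ is concave in $r^2$ and exceeds $1$ at both endpoints. On $[d,\infty)$, it is increasing. Proposition 3 gives collapse.

*Phase 2.* If $\tau>\tau_d$, then $\Psi(d)<1$. If $d\le3$, then $\Psi(1)=1+h^\gamma-d^{-\gamma}<1$. In either case, $\Psi(r)<1$ for some constant $r>1$. By Proposition 4, almost all of the $\Omega(m)$ hubs with $a<x_v<b$ lie in $B^*\setminus A^*$. Proposition 3 supplies the remaining bounds.

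*Phase 3.* Take $r=L^{1/4}$. Since $\gamma\ge2$, we have $\Psi(r)\le h^\gamma<1$. Proposition 4 applies with $a=\Theta(L^{-1/(2\tau)})$ and $b\ge1$. This gives $|A^*|\le m\lambda^{-c}$ and $|B^*|\ge m\lambda^c$ for some $c>0$.

Use (4), the bound on the height of $R$, and Lemma 1(b) with $k=\ell$ and $t=\theta/4$. We obtain
$$\beta(B^*)\le\sum_{z\in B^*}Z_\ell(z)+O(n/\ell)\le\lambda|B^*|/4+O(\lambda m\theta^{\alpha-p}).$$
For $p$ sufficiently close to $\alpha$, this is less than $\lambda|B^*|/2$. Hence $\phi(A^*)+\phi(B^*)\le2\beta(B^*)-\lambda|B^*|<0$. □

**Proof of Theorem 2.** For $\tau<4$, apply Proposition 3.

For $\tau>4$, put $r=L^{1/4}$, $a^\tau=h^\gamma/(2r^2)$ and $b=ra$. Since $\gamma>2$, for large $\lambda$ we have
$$b^2=\tfrac12(a/h)^{-\gamma},\qquad b^{-\gamma}\le\tfrac12a^2.$$
Repeat the induction for (17), requiring typical hubs also to satisfy Lemma 3(c). As before, the cone of a typical hub with $x_v<b$ misses $A_{t+1}$.

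If $x_v>a/h$, then (12) gives $M_{A_j\cup\{w\}}(v)\ge\lambda$ for all $j\le t$ and $w\ne v$. Neither line 3 nor line 4 can delete such a hub. Thus
$$\nu(\hat A_{t+1})\le(1+o(1))b^{-\gamma},\qquad \nu(B_{t+1}\cap H)\ge(1-o(1))(a/h)^{-\gamma},$$
and the induction closes. In particular, $|B^\dagger|=\Omega(ma^{-\alpha})$. The last step of Proposition 4 gives $|A^\dagger|=O(ma^2/b)$, and the calculation in Phase 3 gives $\phi(A^\dagger)+\phi(B^\dagger)<0$. □

**Remark.** For $d\ge4$, the transition at $\tau_d$ is discontinuous. Below it, only $o(m)$ nodes remain undecided. At every exponent above it, Proposition 4 applies with $r=d$, so almost every node in a degree range spanning a factor $d$ remains undecided.

## 7 Conclusion

We have determined when iterative pruning resolves profit maximization on sparse power-law random networks. Competition among all seeds produces a threshold at degree exponent $4$. Deadlocks between popular users and their inverse neighbors produce an earlier threshold at $\tau_d$, and they prevent collapse altogether when $d\le3$. Swap pruning removes these deadlocks and yields a certified $(1-o(1))$-approximation throughout $2<\tau<4$.

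The results are asymptotic and assume equal in-degrees and uniform costs. We have not fitted the model to the datasets of [17]. The boundary cases $\tau=\tau_d$ for iterative pruning with $d\ge4$, and $\tau=4$ for swap pruning, remain open.
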